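\documentclass[11pt]{article}
\usepackage[letterpaper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Nrm}{\mathcal{N}}
\newcommand{\Sh}{\mathcal{S}}
\newcommand{\Al}{\mathcal{A}}
\newcommand{\drem}{\delta^{\mathrm{rem}}}
\newcommand{\dadd}{\delta^{\mathrm{add}}}

\title{A Direct Proof of the Reduction\\ from Shuffling to Random Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Private training usually visits the data in a shuffled order, which is harder to analyze than sampling each element independently. Feldman and Shenfeld recently bounded the privacy profile of a shuffled adaptive algorithm by a binomial mixture of profiles of random allocation, plus an explicit error term. Their proof builds a modified algorithm, couples it with the original one, and simulates it by means of Blackwell's theorem.

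We prove the same theorem, with the same hypotheses and constants, by a short computation on densities that needs no modified algorithm, no coupling and no simulation. The computation rests on writing the hockey-stick divergence as the integral of a maximum. This integral is monotone in both densities, so pointwise upper bounds on them suffice. We also derive the resulting rates for the Gaussian mechanism directly from Bernstein's inequality.
\end{abstract}

\section{Introduction}
A differentially private (DP) algorithm becomes more private when the observer does not know which element it uses at which step. The analysis of private stochastic gradient descent \cite{ACG16} exploits this under the assumption that elements are sampled independently. Implementations tend to shuffle the data instead, and their privacy can be considerably worse than that analysis suggests \cite{CGK24}.

Random allocation lies between the two schemes \cite{CGH25,FS25}. Every element is used exactly once, as in shuffling, but the elements choose their steps independently. Its privacy is governed by one explicit pair of distributions and can be computed efficiently \cite{FS26b}. Feldman and Shenfeld \cite{FS26a} showed how to transfer such bounds to shuffling, and obtained a numerical accountant and optimal asymptotics for Gaussian noise. The purpose of this paper is to give a simpler proof of their reduction.

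\subsection{Our contributions}
\paragraph{A direct proof of the reduction.}
Suppose that each step of an adaptive algorithm $M$ is dominated by a pair $(P,Q)$ and is $(\eps_0,\delta_0)$-DP in the add direction. Put $p=e^{-\eps_0}$. The main theorem of \cite{FS26a} compares the privacy profile of shuffling $n$ elements with that of $1$-out-of-$K$ random allocation, where $K\sim1+\Bin(n-1,p)$. In each of the two directions it reads
\[
 \delta_{\Sh_n(M)}(\eps)\le\E\,\delta_{\Al_K(P,Q)}(\eps)+(1+e^\eps)\bigl(1-(1-p\delta_0)^{n-1}\bigr).
\]
The reason is that each of the other $n-1$ elements imitates the null element with probability about $p$, and the element of interest is hidden among these \emph{clones}. We keep this idea. Most of the original proof is spent on two obstacles to making it rigorous, and these are the parts that we simplify.

The first obstacle is that the imitation is approximate. If $g$ is the density of an element's response and $q$ that of the null response, then exact clones require the lower bound $g\ge pq$, which may fail. The original proof repairs each response distribution, adds the repaired copies to the algorithm, and couples the two executions step by step \cite[Lemmas~A.1 and~3.3]{FS26a}. We write the hockey-stick divergence as
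\[
 H_\kappa(U\Vert V)=\int\max\{U,\kappa V\}-\kappa .
\]
The integral is nondecreasing in both $U$ and $V$, whatever their total masses. We can therefore start from the upper bound $g\le pq+[g-pq]_+$, which always holds and needs no repair.

The second obstacle is adaptivity. The original proof uses Blackwell's theorem \cite{Bla53}, in the form given in \cite{KOV15}, to obtain a randomized map for each possible history. It assembles these maps into a simulator of the whole shuffled pass \cite[Lemmas~2.5 and~3.2]{FS26a}. We use the fact that the two densities of random allocation are linear in the pair of densities of any one step. As a function of that pair, the integrand above is a maximum of two linear functions, and the definition of a dominating pair already bounds such integrals. Hence the steps can be replaced by $(P,Q)$ one at a time (Lemma~\ref{lem:replace}).

What remains is to multiply out a product. Our proof of the mixture bound uses only convexity and changes in the order of integration.

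\paragraph{The Gaussian mechanism.}
The Gaussian rates in \cite[Theorem~4.1]{FS26a} rely on two corollaries from a separate paper on the privacy loss of random allocation. In Section~\ref{sec:gauss} we obtain both rates from Bernstein's inequality. That section is not needed for the reduction.

\subsection{Related work}
\paragraph{Shuffle model.}
Amplification by shuffling was first analyzed in \cite{EFM19,CSU19}. Splitting every response into a shared part and a residual, and counting the shared parts with a binomial variable, is the privacy blanket method of Balle, Bell, Gasc\'on and Nissim \cite{BBGN19} and the clones method of Feldman, McMillan and Talwar \cite{FMT21}. Like us, \cite[Lemma~5.3]{BBGN19} bounds the divergence by a direct computation, but for one non-adaptive randomizer with an exact blanket. Takagi and Liew \cite{TL26} study the blanket bound beyond pure DP. The closest work is \cite{FS26a}. Both theorems below are theirs, as are the choices of the null response as the shared part and of $[g-pq]_+$ as the residual.

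\paragraph{Random allocation and dominating pairs.}
Adaptive random allocation was reduced to a fixed pair of distributions in \cite{CGH25} for Gaussian noise. The general case is proved by post-processing in \cite[Section~3]{FS25}, and corresponds to taking $C=[n]$ in Lemma~\ref{lem:replace}. Our proof of that lemma is a Lindeberg replacement argument, of the kind that also proves the composition theorem for dominating pairs \cite[Theorem~10]{ZDW22}. Integrals of maxima of linear functions are the values of decision problems in \cite{Bla53} and the posterior vulnerabilities of \cite{ACPS12}. Lemma~\ref{lem:payoff} is a classical fact about them.

\section{Preliminaries}
Let $[n]=\{1,\dots,n\}$ and $[a]_+=\max\{a,0\}$. As in \cite{FS26a}, we identify distributions with their densities.\footnote{A single base measure for all views is not needed. At each view one can use the sum of the finitely many response distributions under consideration, and read $\int dy$ as an iterated integral with $y_n$ innermost. On a standard Borel output space the densities can be chosen jointly measurable.}

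\subsection{Algorithms and sampling schemes}
An \emph{adaptive algorithm} $M$ takes an element $x$ and a \emph{view} $v$, which is the list of earlier outputs, and draws a \emph{response} from a distribution $M(x,v)$. The element belongs to a domain $\mathcal X$ or is the \emph{null element} $\bot$. We abbreviate $M(\bot,v)$ to $Q_v$.

The \emph{shuffled algorithm} $\Sh_n(M)$ feeds $n$ elements to $M$ in a uniformly random order and releases the responses $y=(y_1,\dots,y_n)$. Under \emph{zero-out adjacency} we fix \emph{common elements} $x_1,\dots,x_{n-1}\in\mathcal X\cup\{\bot\}$ and let the $n$-th element be either some $x\in\mathcal X$ or $\bot$. We call the two output distributions $U_x$ and $U_\bot$.

For a pair of distributions $(P,Q)$, \emph{$1$-out-of-$k$ random allocation} $\Al_k(P,Q)$ has the following output distributions on $x$ and on $\bot$:
\begin{equation}\label{eq:alloc}
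 \bar P_k(z)=\frac1k\sum_{l=1}^kP(z_l)\prod_{i\ne l}Q(z_i),
 \qquad
 Q^k(z)=\prod_{i=1}^kQ(z_i).
\end{equation}

\subsection{Privacy notions}
\begin{definition}[Hockey-stick divergence and privacy profiles]
For $\kappa\ge0$ let $H_\kappa(P\Vert Q)=\int[P-\kappa Q]_+$. The \emph{remove profiles} of the three algorithms above are
\begin{gather*}
 \drem_M(\eps)=\sup_{x,v}H_{e^\eps}(M(x,v)\Vert Q_v),
 \qquad
 \drem_{\Sh_n(M)}(\eps)=\sup_{x,x_1,\dots,x_{n-1}}H_{e^\eps}(U_x\Vert U_\bot),\\
 \drem_{\Al_k(P,Q)}(\eps)=H_{e^\eps}(\bar P_k\Vert Q^k).
\end{gather*}
The \emph{add profiles} $\dadd$ have the two arguments of $H$ exchanged. An algorithm is \emph{$(\eps,\delta)$-DP} when both of its profiles at $\eps$ are at most $\delta$.
\end{definition}

We treat both directions at once with the following class of functions.

\begin{definition}[Payoff]
A \emph{payoff} is a function on $[0,\infty)^2$ of the form
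\[
 \phi(a,b)=\max\{c_1a+c_2b,\ c_3a+c_4b\},\qquad c_1,c_2,c_3,c_4\ge0 .
\]
\end{definition}

A payoff is nondecreasing in each argument. It is convex and positively homogeneous, and hence subadditive. Substituting nonnegative linear combinations of $a$ and $b$ for its arguments gives another payoff. For distributions $P$ and $Q$,
\begin{equation}\label{eq:max}
 \int\max\{P,\kappa Q\}=\kappa+H_\kappa(P\Vert Q),
 \qquad
 \int\max\{\kappa P,Q\}=\kappa+H_\kappa(Q\Vert P).
\end{equation}

\subsection{Dominating pairs}
\begin{definition}[Domination \cite{ZDW22}]
For pairs of distributions, $(P,Q)$ \emph{dominates} $(P',Q')$ when $H_\kappa(P'\Vert Q')\le H_\kappa(P\Vert Q)$ at every $\kappa\ge0$. It \emph{dominates $M$} when it dominates all the pairs $(M(x,v),Q_v)$.
\end{definition}

\begin{lemma}\label{lem:payoff}
Given a payoff $\phi$, if $(P,Q)$ dominates $(P',Q')$, then $\int\phi(P',Q')\le\int\phi(P,Q)$.
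\end{lemma}
\begin{proof}
Assume $c_1\ge c_3$, and write $\phi(a,b)=c_3a+c_4b+[\alpha a-\gamma b]_+$ with $\alpha=c_1-c_3$ and $\gamma=c_4-c_2$. A linear function has the same integral for all pairs of distributions. The last term is linear on $[0,\infty)^2$ unless $\alpha,\gamma>0$, and in that case its integral is $\alpha H_{\gamma/\alpha}$.
\end{proof}

\section{From shuffling to random allocation}
In this section we prove the reduction of \cite[Theorem~3.1]{FS26a} in full.

\begin{theorem}[Feldman and Shenfeld]\label{thm:main}
Let $n\ge1$, $\eps_0>0$ and $\delta_0\in[0,1]$. Put $p=e^{-\eps_0}$ and $\xi=1-(1-p\delta_0)^{n-1}$, and let $K\sim1+\Bin(n-1,p)$. If $(P,Q)$ dominates $M$ and $\dadd_M(\eps_0)\le\delta_0$, then the following hold for each $\eps\ge0$ and each direction $\star\in\{\mathrm{rem},\mathrm{add}\}$.
\begin{enumerate}
\item (Count mixture)
\[
 \delta^\star_{\Sh_n(M)}(\eps)\le\sum_{k=1}^n\PP(K=k)\,\delta^\star_{\Al_k(P,Q)}(\eps)+(1+e^\eps)\,\xi .
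\]
\item (Single count) If $\beta\in(0,1)$ and an integer $m\ge1$ satisfy $\PP(K<m)\le\beta$, then
\[
 \delta^\star_{\Sh_n(M)}(\eps)\le\delta^\star_{\Al_m(P,Q)}(\eps)+\beta+(1+e^\eps)(n-1)p\delta_0 .
\]
One such integer is $m=\max\bigl\{1,\lfloor pn-\sqrt{2pn\ln(1/\beta)}\rfloor\bigr\}$.
\end{enumerate}
\end{theorem}

Fix $x$ and the common elements. Let $f_i$, $q_i$ and $g_{i,j}$ be the densities at $y_i$ of the responses of $x$, $\bot$ and $x_j$ given the view $(y_1,\dots,y_{i-1})$. These are functions of $y_1,\dots,y_i$ alone. For a nonempty set of steps $C\subseteq[n]$, the adaptive counterparts of \eqref{eq:alloc} are
\[
 F_C=\frac1{|C|}\sum_{l\in C}f_l\prod_{i\in C\setminus\{l\}}q_i,
 \qquad
 G_C=\prod_{i\in C}q_i .
\]
We first compare them with \eqref{eq:alloc}, allowing arbitrary responses at the steps outside $C$.

\begin{lemma}[Replacing the steps]\label{lem:replace}
Given a payoff $\phi$, a set $C$ of $k\ge1$ steps, and functions $r_i(y_1,\dots,y_i)\ge0$ for $i\notin C$, if $(P,Q)$ dominates $M$ and $\int r_i\,dy_i\le1$ at every view, then
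\[
 \int\phi(F_C,G_C)\prod_{i\notin C}r_i\,dy\le\int\phi(\bar P_k,Q^k).
\]
\end{lemma}
\begin{proof}
Go through the steps in the order $i=n,\dots,1$. If $i\notin C$, delete the factor $r_i$ and the integral over $y_i$. If $i\in C$, replace $(f_i,q_i)$ by $(P(z_i),Q(z_i))$ and integrate over a new variable $z_i$ instead of $y_i$. These operations turn the left side into the right side, and we check that none of them decreases the integral.

When we reach step $i$, the factors of all later steps have been deleted or replaced, so $y_i$ occurs only in the factors of step $i$. Fix all the other variables. If $i\notin C$, the claim follows from $\int r_i\,dy_i\le1$. If $i\in C$, both arguments of $\phi$ are nonnegative linear combinations of $f_i$ and $q_i$, with coefficients that do not depend on $y_i$. The integrand is then a payoff evaluated at $(f_i,q_i)$, and Lemma~\ref{lem:payoff} applies.
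\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\eta=p\delta_0$. The hypothesis $\dadd_M(\eps_0)\le\delta_0$ gives $\int[pq_i-g_{i,j}]_+\,dy_i\le\eta$, which also holds trivially when $x_j=\bot$. As $g_{i,j}-pq_i$ has integral $1-p$, the function
\[
 r_{i,j}=\frac{[g_{i,j}-pq_i]_+}{1-p+\eta}
\]
satisfies $\int r_{i,j}\,dy_i\le1$. From $g_{i,j}=\min\{g_{i,j},pq_i\}+(1-p+\eta)r_{i,j}$ we get
\begin{equation}\label{eq:split}
 0\le g_{i,j}-\eta r_{i,j}\le pq_i+(1-p)r_{i,j}.
\end{equation}

Let $\pi$ be a uniformly random permutation of $[n]$, with element $\pi(i)$ used at step $i$, and let $J=\pi^{-1}(n)$. Then
\[
 U_x=\E\Bigl[f_J\prod_{i\ne J}g_{i,\pi(i)}\Bigr],
 \qquad
 U_\bot=\E\Bigl[q_J\prod_{i\ne J}g_{i,\pi(i)}\Bigr].
\]
Replacing every $g_{i,j}$ by $g_{i,j}-\eta r_{i,j}$ lowers these two densities by some functions $D_x,D_\bot\ge0$. Integrating over $y_n,\dots,y_1$ in turn shows that each density keeps mass at least $(1-\eta)^{n-1}$. Thus $\int D_x\le\xi$ and $\int D_\bot\le\xi$.

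Now bound each new factor by \eqref{eq:split} and multiply out. To record the terms, let the random set $C$ contain $J$ and, independently, each other step with probability $p$. Then $|C|$ is distributed as $K$. With $R=\prod_{i\notin C}r_{i,\pi(i)}$ we obtain, at every $y$,
\begin{equation}\label{eq:expand}
 U_x\le D_x+\E\Bigl[R\,f_J\prod_{i\in C\setminus\{J\}}q_i\Bigr]=D_x+\E[R\,F_C],
 \qquad
 U_\bot\le D_\bot+\E[R\,G_C].
\end{equation}
For the equality, note that rearranging the values of $\pi$ within $C$ changes neither $R$ nor the probability $p^{|C|-1}(1-p)^{n-|C|}/n!$ of the pair $(\pi,C)$. Averaging over these rearrangements makes $J$ uniform on $C$.

Let $\kappa=e^\eps$. Take $\phi(a,b)=\max\{a,\kappa b\}$ for the remove direction and $\phi(a,b)=\max\{\kappa a,b\}$ for the add direction. Since $\phi$ is monotone, convex and homogeneous, \eqref{eq:expand} gives
\[
 \int\phi(U_x,U_\bot)
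 \le\int\phi(D_x,D_\bot)+\E\int\phi(F_C,G_C)\,R
 \le(1+\kappa)\,\xi+\E\int\phi(\bar P_K,Q^K).
\]
In the second inequality we bounded the maximum in $\phi(D_x,D_\bot)$ by a sum, and applied Lemma~\ref{lem:replace} to each fixed $(\pi,C)$. By \eqref{eq:max}, subtracting $\kappa$ from both sides proves the first claim.

For the second claim, let $z_{-i}$ denote $z$ without its $i$-th coordinate. By \eqref{eq:alloc},
\[
 \bigl(\bar P_{k+1}(z),Q^{k+1}(z)\bigr)=\frac1{k+1}\sum_{i=1}^{k+1}Q(z_i)\,\bigl(\bar P_k(z_{-i}),Q^k(z_{-i})\bigr).
\]
Applying $\phi$ and integrating shows, by convexity, that $\delta^\star_{\Al_k(P,Q)}(\eps)$ is nonincreasing in $k$. It is also at most $1$, so the sum in the first claim is at most $\delta^\star_{\Al_m(P,Q)}(\eps)+\PP(K<m)$. Together with $\xi\le(n-1)p\delta_0$, this gives the bound. Finally, $\PP(K<1)=0$, and $K$ is stochastically larger than $\Bin(n,p)$. The stated value of $m$ is therefore admissible by the Chernoff bound $\PP(\Bin(n,p)\le pn-s)\le e^{-s^2/(2pn)}$ for $s\ge0$ \cite[Theorem~4.5]{MU05}.
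\end{proof}

The proof never uses $\kappa\ge1$. It therefore gives the mixture bound for all $\kappa\ge0$, which is the form needed by the accountant in \cite[Section~3.2]{FS26a}.

\section{Bounds for Gaussian shuffling}\label{sec:gauss}
In this section we deduce \cite[Theorem~4.1]{FS26a} from Theorem~\ref{thm:main}. The \emph{Gaussian mechanism} is $N_\sigma(x,v)=\Nrm(\mu_v(x),\sigma^2I)$, for any choice of means with $\|\mu_v(x)\|_2\le1$ and $\mu_v(\bot)=0$. It is dominated by $(P,Q)=(\Nrm(1,\sigma^2),\Nrm(0,\sigma^2))$ \cite{BW18}. Indeed, for $\|\mu\|_2\le1$ the randomized map $z\mapsto\Nrm(z\mu,\sigma^2(I-\mu\mu^\top))$ sends this pair to $(\Nrm(\mu,\sigma^2I),\Nrm(0,\sigma^2I))$, and post-processing cannot increase $H_\kappa$.

\begin{theorem}[Feldman and Shenfeld]\label{thm:gauss}
Let $n\ge2$, $\sigma>0$ and $\delta\in(0,1/2]$. Under zero-out adjacency, $\Sh_n(N_\sigma)$ is $(\eps,\delta)$-DP in each of the following cases.
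\begin{enumerate}
\item For suitable universal constants $C_0,C_1,C_2>0$, we have $\sigma\ge C_1\sqrt{\ln(n/\delta)}$, $n\ge C_2\ln^2(n/\delta)$ and $\eps=C_0\sqrt{\ln(1/\delta)}/(\sigma\sqrt n)$.
\item As $n\to\infty$, the parameters satisfy $\ln(1/\delta)=\omega(\ln n)$, $\ln(1/\delta)=o(\sqrt n)$ and $\sigma=\omega(\sqrt{\ln(1/\delta)})$, and $\eps=(1+o(1))\sqrt{2\ln(1/\delta)}/(\sigma\sqrt n)$ for a suitable $o(1)$ term.
\end{enumerate}
\end{theorem}

We use Bernstein's inequality in the following form \cite[Theorem~2.10]{BLM13}. If $X_i$ are finitely many independent variables with $X_i\le b$ for some $b>0$, $\E X_i\le0$ and $\sum_i\E X_i^2\le V$, then $\PP\bigl(\sum_iX_i>\sqrt{2Vt}+bt/3\bigr)\le e^{-t}$ for every $t>0$.

\begin{proof}
Set
\[
 \delta_0=\frac{\delta}{16n},\qquad
 \eps_0=\frac1{2\sigma^2}+\frac{\sqrt{2\ln(1/\delta_0)}}{\sigma},\qquad
 b=e^{\eps_0}-1,\qquad
 t=\ln\frac4\delta>2 .
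\]
Let $L=P/Q$. Under $P$ and under $Q$, $\ln L$ is normal with mean $\pm1/(2\sigma^2)$ and variance $1/\sigma^2$. A standard normal $Z$ has $\PP(|Z|>s)\le e^{-s^2/2}$, so the event $|\ln L|>\eps_0$ has probability at most $\delta_0$ under both distributions. Outside this event $|L-1|\le b$. Moreover, Lemma~\ref{lem:payoff} and \eqref{eq:max} give $\dadd_{N_\sigma}(\eps_0)\le H_{e^{\eps_0}}(Q\Vert P)\le\delta_0$. Hence Theorem~\ref{thm:main} applies, and we take its explicit $m$ for $\beta=\delta/4$.

The likelihood ratio $\bar P_m/Q^m$ is $\bar L=\frac1m\sum_iL(z_i)$. By symmetry, its law under $\bar P_m$ equals its law under $Q^{m-1}\times P$. In both cases we may thus take $z_1,\dots,z_{m-1}$ to be independent samples from $Q$, under which $L$ has mean $1$ and variance $\nu=e^{1/\sigma^2}-1$. Apply Bernstein's inequality with $V=m\nu$, once to $\min\{L(z_i)-1,b\}$ and once to $\min\{1-L(z_i),b\}$, for $i<m$. Except with probability $m\delta_0$, all $m$ terms satisfy $|L(z_i)-1|\le b$, and then the truncation has no effect. Since $bt/3+b\le bt$, under both $\bar P_m$ and $Q^m$ we get
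\[
 \PP\bigl(|\bar L-1|>u\bigr)\le m\delta_0+2e^{-t}\le\frac{9\delta}{16},
 \qquad\text{where}\quad
 u=\sqrt{\frac{2\nu t}{m}}+\frac{bt}{m}.
\]
Suppose that $u\le1/2$, and let $\eps_1=-\ln(1-u)$, so that $e^{\eps_1}\le2$. Then $|\bar L-1|\le u$ implies $|\ln\bar L|\le\eps_1$, so both profiles of $\Al_m(P,Q)$ at $\eps_1$ are at most $9\delta/16$. By the single-count bound, both profiles of $\Sh_n(N_\sigma)$ are at most $9\delta/16+\delta/4+3\delta/16=\delta$ at $\eps_1$, and hence at every $\eps\ge\eps_1$.

It remains to estimate $u$. Write $\ell=\ln(n/\delta)>1$ and take $C_1=1$, so that in both cases we may assume $\sigma\ge\sqrt\ell$. Then $\eps_0$ and $b$ are $O(\sqrt\ell/\sigma)=O(1)$, and $p=\Omega(1)$. Also $\sigma^2\nu=1+O(1/\sigma^2)$ and $t\le3\ln(1/\delta)\le3\ell$. Thus, with universal implied constants,
\[
 u=\frac{\sqrt{2t}}{\sigma\sqrt m}\Bigl(1+O\Bigl(\frac1{\sigma^2}+\frac{\ell}{\sqrt m}\Bigr)\Bigr).
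\]
In the first case, a large enough $C_2$ ensures $m\ge pn/2$, and so $u=O\bigl(\sqrt{\ln(1/\delta)}/(\sigma\sqrt n)\bigr)$. This is $O(1/\sqrt n)$, so increasing $C_2$ if necessary gives $u\le1/2$ and $\eps_1\le2u$. In the second case, $t$ and $\ell$ are $(1+o(1))\ln(1/\delta)=o(\sqrt n)$, while $\sigma\to\infty$ and $p\to1$. Therefore $m=(1-o(1))n$ and $u=(1+o(1))\sqrt{2\ln(1/\delta)}/(\sigma\sqrt n)$. In particular $u\to0$, so $\eps_1=(1+o(1))u$.
\end{proof}

\section*{AI Usage}
The proofs and the text of this paper were produced by an AI system.

\end{document}
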